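# On finite state machines and tables of random numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kolmogorov asked how accurately a finite table of bits can obey the law of large numbers along all subsequences chosen by simple rules. We answer this question when the rules are the deterministic finite state machines with $s$ states. Let $D(n,s)$ be the smallest number for which some table of $n$ bits keeps the number of ones in every such subsequence, at all times, within $D(n,s)$ of half its length. We prove that
$$D(n,s)=\sqrt{\min\{s^s,\ ns\}}\cdot n^{o(1)}\qquad\text{uniformly for }2\le s\le n.$$
Thus there is a transition at $s=\ln n/\ln\ln n$. Below it some tables are more stable than a random one by a power of $n$, and above it none is.

When $s$ exceeds every power of $\ln n$ and $s\le n/\ln^4n$, we also obtain the constant, in every binary Markov environment with positive transition probabilities. *Every* table admits an $s$-state machine with deviation at least $(1-o(1))\,\sigma\sqrt{ns\ln s/2}$, where $\sigma^2$ is the mean conditional variance of a bit. A sample of the environment attains this value.

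**Keywords and phrases:** Subsequence selection, finite state machine, frequency instability, discrepancy, Markov chain.

## 1. Introduction

A selection rule reads a binary sequence and decides, before seeing each bit, whether to keep it. Kolmogorov [12] called a finite table random for a family of rules if every long subsequence that they select has nearly the correct frequency of ones. By a union bound, he showed that against $d$ rules some table has frequency error $O(\sqrt{\ln d/\nu})$ on subsequences of length at least $\nu$. He asked whether this is best possible. Muchnik and Semenov [15] showed that it essentially is, for families of rules chosen for the purpose and with no restriction on their memory.

Ratsaby [16] studied how the complexity of a *finite state* system controls this error, which he calls frequency instability. His machines remember the last $k$ bits of a Markov environment. He obtains the bound $O(\sqrt{2^k/n})$, in which $2^k$ again comes from a union bound, and interprets it as saying that more complex systems have less random output. An upper bound cannot establish such a conclusion. This leads to the question studied here: how much instability do $s$ states force, whatever the input?

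The classical theory does not address it. Agafonov's theorem [1], its recent extension [6], and the theory of finite state predictability [8] let $n\to\infty$ with the machine fixed. Ziv and Merhav [19] let the number of states grow with $n$, but they study when one predictor can compete with all context trees.

Minima over all tables have been studied for other classes of tests, and they can lie far below the value $\sqrt n$ of a random table. Roth's lower bound for arithmetic progressions is only of order $n^{1/4}$ [17]. All short patterns can be balanced to within $O(\ln^2n)$ [3]. On the other hand, correlations of even order are always at least of order $\sqrt n$ [4]. For selection by general finite state machines we know of no earlier estimate of the minimum other than the union bound.

We determine this minimum up to a factor $n^{o(1)}$ for every $s$, and up to a factor $1+o(1)$ over most of the range. Below $\ln n/\ln\ln n$ states the union bound is wrong by a power of $n$. For large $s$ it is exact, constant included: no table, however it is designed, is asymptotically more stable than a random one. In Kolmogorov's problem, each state is then worth exactly $\log_2s$ bits of an unrestricted rule.

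The paper is organized as follows. Section 2 fixes notation, section 3 states the problem, section 4 gives a mixing property of random inputs, and section 5 states the results. Sections 6 and 7 contain the proofs. Auxiliary results are collected in the Appendix.

## 2. Preliminaries

As in [16], an *environment* is a binary Markov chain of order $k^*\ge0$ with transition probabilities $0<q(1|i)=1-q(0|i)<1$, $i\in\{0,1\}^{k^*}$, and stationary distribution $\pi^*$. Put
$$q_0:=\min_{b,i}q(b|i),\qquad \sigma^2:=\sum_i\pi^*_i\,q(0|i)\,q(1|i).$$
The *fair coin* is the environment with $k^*=0$ and $q_0=\frac12$. It has $\sigma=\frac12$.

A *table* is an arbitrary word $x\in\{0,1\}^n$. We set $x_t=0$ for $t\le0$, and samples of the environment start from this all-zero past. The environment state at time $t$ is $i_t:=(x_{t-k^*},\dots,x_{t-1})$. We write
$$\xi_t:=x_t-q(1|i_t),\qquad\text{so that}\quad q_0\le|\xi_t|\le1 .$$

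A *machine* is a finite set of states with a start state and a transition $z\mapsto zb$ for each bit $b$. Words act on states, on sets of states and on distributions in the same notation. On input $x$, the state before $x_t$ is read is $Z_t$. A *selector* is a machine together with a set $B$ of states. It selects $x_t$ when $y_t:=\mathbb I\{Z_t\in B\}$ equals 1. "With $s$ states" always means with at most $s$ states.

The letter $C$ denotes absolute constants that may change from line to line. We discard unreachable states and identify isomorphic selectors. A machine with exactly $r$ reachable states has $(r-1)!$ distinct labelings in which the start state has label 1. Hence the number $d$ of selectors with $s$ states satisfies
$$d\le\sum_{r\le s}\frac{2^r\,r^{2r}}{(r-1)!}\le(Cs)^s. \tag{2.1}$$

## 3. Statement of the problem

The sum $\sum_{t\le m}y_t\xi_t$ is the number of ones selected up to time $m$, minus the sum of their conditional probabilities. Define
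$$D_s(x):=\max_{\text{selectors with $s$ states}}\ \max_{m\le n}\Big|\sum_{t\le m}y_t\xi_t\Big|,\qquad D(n,s):=\min_{x\in\{0,1\}^n}D_s(x).$$
Our aim is to determine $D(n,s)$. It is nondecreasing in both arguments.

This setting differs from [16] in two ways. The selector may depend on the table, as in [12]. Also, we center by conditional probabilities, whereas [16] uses their stationary average over the selected times. The two centerings agree for independent bits.

Our lower bounds are proved for the *imbalance*
$$I_s(x):=\max_{\text{machines with $s$ states}}\ \sum_z\Big|\sum_{t\le n:\,Z_t=z}\xi_t\Big| .$$
Selecting the states with a positive inner sum, or those with a negative one, shows that
$$D_s(x)\ge I_s(x)/2. \tag{3.1}$$

For the fair coin we also consider the frequency form of the problem. Let $\epsilon(n,s,\omega)$ be the least $\epsilon$ for which some table has the following property: whenever a selector with $s$ states selects at least $\omega n$ bits from it, their frequency of ones is within $\epsilon$ of $\frac12$.

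## 4. Mixing

This section concerns the fair coin. A *closed class* $K$ of a machine is a strongly connected set of states that no transition leaves. It carries a unique stationary distribution $\pi_K$, whose support is $K$.

Call a word $u$ *good* if, in every machine with $s$ states, it takes the start state into a closed class and satisfies
$$\pi_K\,wu=\pi_K\,u\qquad\text{for every closed class $K$ and every word $w$}. \tag{4.1}$$
For $s\ge2$ a good word is nonempty.

A *lazy letter* is the empty word with probability $\frac12$, and is each of $0,1$ with probability $\frac14$. A *block* is the concatenation of $T$ independent lazy letters.

**Lemma 4.1.** *For $n,s\ge2$ there is $T\le C^s\ln n$ such that a block $u$ is good with probability at least $1-1/n$. Moreover, for every closed class $K$ of a machine with $s$ states and every $z\in K$, the law of $zu$ is within $1/n$ of $\pi_K$ in total variation.*

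The proof is in the Appendix. Exponential dependence on $s$ is unavoidable, as the examples in [10] show.

## 5. Results

**Theorem 5.1.** *For the fair coin and all $n,s\ge2$,*
$$C^{-s}\min\Big\{\sqrt n,\ \frac{s^{s/2}}{(\ln s)^s}\Big\}\ \le\ D(n,s)\ \le\ C^s\,s^{s/2}\ln^3n .$$

**Theorem 5.2.** *Fix an environment. As $n\to\infty$, the following statements hold uniformly for $\ln^4n\le s\le n/\ln^4n$.*

(i) *Every table $x\in\{0,1\}^n$ satisfies*
$$D_s(x)\ \ge\ \frac{I_s(x)}2\ \ge\ (1-o(1))\,\sigma\sqrt{\frac{ns}2\,\ln\frac{s}{\ln^3n}} .$$

(ii) *With probability $1-o(1)$, a sample $X$ of the environment satisfies*
$$D_s(X)\le(1+o(1))\,\sigma\sqrt{\frac{ns\ln s}2}.$$

*In particular, if also $\ln s/\ln\ln n\to\infty$, then $D(n,s)=(1+o(1))\,\sigma\sqrt{ns\ln s/2}$.*

**Corollary 5.1.** *For the fair coin, $D(n,s)=\sqrt{\min\{s^s,ns\}}\cdot n^{o(1)}$ uniformly for $2\le s\le n$. In particular, if $s\sim c\ln n/\ln\ln n$ with $c>0$, then*
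$$D(n,s)=n^{\min\{c,1\}/2+o(1)}.$$

**Corollary 5.2.** *For the fair coin, fix $0<\omega\le\frac12$. If $\ln s/\ln\ln n\to\infty$ and $s\le n/\ln^4n$, then*
$$\epsilon(n,s,\omega)=(1+o(1))\sqrt{\frac{(1-\omega)\,s\ln s}{2\,\omega n}} .$$

Theorem 5.2 is also a statement about prediction. For the fair coin, $n/2-I_s(x)$ is the least number of errors that an $s$-state predictor makes on $x$. So, in the range of Corollary 5.2, every word of length $n$ has an $s$-state predictor with at most $n/2-(1-o(1))\sqrt{ns\ln s/2}$ errors, and this is best possible.

The freedom to choose the transition graph is essential. Against the $2^k$-state machines of [16], a periodic de Bruijn sequence of order $k+1$ has deviation $O(2^k)$ for all $n$. Those machines therefore need at least order $\sqrt n$ states to force deviation $\sqrt n$. General machines force $n^{1/2-o(1)}$ with about $\ln n/\ln\ln n$ states.

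Theorem 5.2(ii) and the upper bound in Corollary 5.2 are Kolmogorov's counting argument. The new statements are the lower bounds and the construction in Theorem 5.1. We do not determine the constant when $s$ is at most a fixed power of $\ln n$, or when $s>n/\ln^4n$.

## 6. Proof of Theorem 5.1

### 6.1. Summary of main steps

Section 6.2 shows that a table of small imbalance reproduces the expectation of every statistic that a machine can compute. Section 6.3 builds $s^{s-o(s)}$ such statistics and applies Parseval's identity to show that a shorter table cannot reproduce them all.

For the upper bound we want to balance $d$ sums at once, at a cost of about $\sqrt d$. The obstacle is that changing one part of a table changes all later states. Section 6.4 removes this obstacle by building the table from nested words, each of which returns every machine to the state in which it found it. Section 6.5 carries out the balancing.

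### 6.2. Averages over rows

The next lemma holds in every environment. Consider a machine with $s$ states whose state determines the environment state. Mark some transitions, so that a marked one can be reached from every state. The marks cut $x$ into $R$ complete *rows*, followed by a possibly empty incomplete row. Let $z_1,\dots,z_{R+1}$ be the states in which these rows begin.

Give each transition a nonnegative reward. Let $h(z)$ be the expected reward collected from state $z$ up to and including the next marked transition, when the environment supplies the input. Let $h(z,b)$ be the same expectation given that the next bit is $b$.

**Lemma 6.1.** *If $h(z,b)\le F$ for all $z,b$, then the total reward collected on any table $x$ differs from $\sum_{i\le R}h(z_i)$ by at most $F\,(I_s(x)+1)$.*

*Proof.* We have
$$h(Z_t,x_t)-h(Z_t)=\big(h(Z_t,1)-h(Z_t,0)\big)\,\xi_t .$$
Summed over $t$, the right side has absolute value at most $F I_s(x)$. On the left, $h(Z_t,x_t)$ is the reward at time $t$, plus $h(Z_{t+1})$ if the transition is unmarked. So the left side sums to the total reward, minus $\sum_{i\le R}h(z_i)$, plus $h(Z_{n+1})-h(z_{R+1})$. The last difference is at most $F$ in absolute value. □

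### 6.3. The lower bound

Since $D(n,s)\ge\frac12$, we may assume that $s$ is large. Fix $x$ and put $\Delta:=I_s(x)+1$. Then $1\le\Delta\le4D_s(x)$. Let
$$L:=\lfloor\log_2(s/\ln^2s)\rfloor,\qquad k:=s-\lceil C_1s/\ln s\rceil,$$
where $C_1$ is a large absolute constant. Let $b$ be the integer with $k<2^b\le2k$.

**The tests.** Cut the input into *records*. Each consists of a $b$-bit address followed by a data vector in $\mathbb F_2^L$. A row ends with the first record whose address is $1^b$. For a row $\rho$ and an address $a\in\{0,\dots,k-1\}$, let $U_a(\rho)$ be the span of the data vectors that occur in $\rho$ with address $a$. For $\tau\in(\mathbb F_2^L\cup\{*\})^k$ define
$$f_\tau(\rho):=\prod_{a<k}\mathbb I\{\tau_a\perp U_a(\rho)\},$$
where $*\perp U$ means $U=\{0\}$.

A machine computes $f_\tau$ as follows. While no test in the current row has failed, it follows each address through the tree of proper prefixes of $0,\dots,k-1$. This takes at most $k+b$ states. On completing address $a$, it enters a subroutine that tests the data against $\tau_a$. Addresses with the same $\tau_a$ share a subroutine, so there are at most $2^L+1$ subroutines, each with at most $2L$ states.

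In all other situations the machine remembers only three things: its position in the record, whether a test has failed, and whether the address bits read are all ones. This takes at most $4(b+L)$ states. The total is at most $s$ if $C_1$ is large.

Let $\rho_1,\dots,\rho_R$ be the complete rows of $x$. They do not depend on $\tau$. Let $\mathbb E$ refer to a row of fair bits. Lemma 6.1, with reward $f_\tau$ paid at the end of each row, gives
$$\Big|\sum_{i\le R}f_\tau(\rho_i)-R\,\mathbb Ef_\tau\Big|\le\Delta\qquad\text{for every }\tau. \tag{6.1}$$
With reward 1 on every transition we may take $F=(b+L)(1+2^b)\le s^2$. This gives
$$n\le s^2(R+\Delta). \tag{6.2}$$

**Fourier expansion.** Put $U(\rho):=\prod_aU_a(\rho)$ and $c_V(\rho):=\mathbb I\{V\in U(\rho)\}/|U(\rho)|$. For $\tau\in(\mathbb F_2^L)^k$,
$$f_\tau(\rho)=\sum_Vc_V(\rho)(-1)^{\tau\cdot V}.$$
Let $\mathcal V:=(\mathbb F_2^L\setminus\{0\})^k$, and let $\|\cdot\|$ be the Euclidean norm on the coordinates $V\in\mathcal V$. By (6.1) and Parseval's identity,
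$$\Big\|\sum_ic(\rho_i)-R\,\mathbb Ec\Big\|\le\Delta .$$

The law of a random row is unchanged if we apply a separate invertible linear map to the data of each address. Hence $\mathbb Ec_V$ is constant on $\mathcal V$. Its sum is at most 1, so $\|\mathbb Ec\|\le|\mathcal V|^{-1/2}$. The vectors $c(\rho_i)$ have nonnegative entries, and therefore
$$\Delta\ge\Big(\sum_i\|c(\rho_i)\|^2\Big)^{1/2}-\frac R{\sqrt{|\mathcal V|}} . \tag{6.3}$$

**Bounding the first term of (6.3).** We have
$$\|c(\rho)\|^2=\prod_a\frac{|U_a|-1}{|U_a|^2}\ge2^{-k}g(\rho),\qquad g(\rho):=\prod_a\Big(\frac1{|U_a|}-\mathbb I\{U_a=\{0\}\}\Big)\ge0.$$
The number $1/|U_a|$ is the average of $\mathbb I\{\tau_a\perp U_a\}$ over $\tau_a\in\mathbb F_2^L$. So $g$ is a signed sum of $2^k$ averages of functions $f_\tau$. By (6.1),
$$\sum_ig(\rho_i)\ge R\,\mathbb Eg-2^k\Delta.$$

Consider the rows that consist of each address $0,\dots,k-1$ exactly once, with nonzero data, followed by the final record. They have $g=2^{-k}$. Thus
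$$\mathbb Eg\ge k!\,(2k)^{-k-1}\,2^{-k}\,2^{-k}\ge C^{-s}.$$

Put $\kappa:=2^{-k-1}\mathbb Eg\ge C^{-s}$ and $n_0:=\lfloor\kappa|\mathcal V|/4\rfloor$. Suppose first that $n\le n_0$, so that $R\le n_0$. If $\Delta<\kappa R$, then $\sum_i\|c(\rho_i)\|^2\ge\kappa R$, and (6.3) gives $\Delta\ge\frac12\sqrt{\kappa R}$. Otherwise $R\le\Delta/\kappa$. In both cases $R\le4\Delta^2/\kappa$. By (6.2),
$$n\le5s^2\Delta^2/\kappa,\qquad\text{so}\qquad D_s(x)\ge\Delta/4\ge C^{-s}\sqrt n .$$

If $n>n_0$, apply this to the first $n_0$ bits. Since $s^k\ge C^{-s}s^s$, we have $|\mathcal V|=(2^L-1)^k\ge C^{-s}s^s(\ln s)^{-2s}$, and $n_0$ obeys a bound of the same form. The lower bound follows.

### 6.4. A table made of nested loops

Let $T$ be as in Lemma 4.1, and let $\varrho:=\operatorname{lcm}(1,\dots,s)\le C^s$. Let $u$ be good and $K$ a closed class. Taking supports in (4.1) gives $Kuwu=Ku$ for every word $w$. So $wu$ permutes the set $Ku$, and
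$$(wu)^\varrho\text{ fixes every state of }Ku. \tag{6.4}$$

Take the complete binary tree of depth $J:=\lceil\log_2n\rceil$, with root $\varnothing$. Write $v^-$ for the parent of a node $v$, and $v0,v1$ for its children. Assign a good block $u_v$ to each node, and fix one more good block $u_*$. For $v\ne\varnothing$ define recursively
$$\Gamma(v):=u_v\ \Gamma(v0)\,\Gamma(v1)\ u_{v^-}\,(u_vu_{v^-})^{\varrho-1},$$
omitting $\Gamma(v0)\Gamma(v1)$ when $v$ is a leaf. The word $u_*u_\varnothing\Gamma(0)\Gamma(1)$ has length at least $n$. Our table consists of its first $n$ bits.

Fix a selector. The word $u_*$ takes its start state into a closed class $K$. Let $z_v$ be the state reached from there by reading only the blocks on the path from the root to $v$. Then $z_v\in Ku_v$.

We claim that $\Gamma(v)$ takes $z_{v^-}$ to itself. Its first block leads to $z_v$. By induction from the leaves, $\Gamma(v0)$ and $\Gamma(v1)$ each return to $z_v$. The remaining letters complete $(u_vu_{v^-})^\varrho$, so (6.4) proves the claim. It follows that each $\Gamma(v)$ in the table is read from the state $z_{v^-}$.

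Let $\Phi(z,w)$ be the sum of $y_t\xi_t$ when $w$ is read from $z$, and extend $\Phi$ linearly to distributions of $z$. The letters of $\Gamma(v)$ outside $\Gamma(v0)\Gamma(v1)$ contribute
$$G_v:=\Phi\big(z_{v^-},(u_vu_{v^-})^\varrho\big),\qquad|G_v|\le\varrho T .$$
The important point is that $G_v$ depends only on the blocks along the path to $v$.

Order each level of the tree from left to right. In a prefix of the table, the nodes of level $j$ whose words are complete form an initial segment of that level, and at most one further node of the level has begun. Hence, for every $m\le n$,
$$\Big|\sum_{t\le m}y_t\xi_t\Big|\le T+\sum_{j=1}^J\Big(\varrho T+\max_S\Big|\sum_{v\in S}G_v\Big|\Big), \tag{6.5}$$
where $S$ ranges over the initial segments of level $j$.

### 6.5. Choosing the blocks

Let $\beta$ be the law of a block conditioned to be good. It is within $1/n$ of the unconditioned law in total variation. Fix $u_*$ and $u_\varnothing$, and for the moment let the other blocks be independent with law $\beta$. Write $G_v^{(i)}$ for the conditional expectation of $G_v$ given the blocks at levels at most $i$.

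We first show that for $v$ at level $j\ge3$,
$$|G_v^{(j-3)}|\le6\varrho T/n . \tag{6.6}$$
Put $u=u_v$ and $u'=u_{v^-}$, and let $z$ be the state attached to the grandparent of $v$. Given the levels up to $j-3$, the variables $z,u',u$ are independent, and the law of $z$ is within $2/n$ of $\pi_K$. Replacing that law by $\pi_K$ changes the expectation of $G_v$ by at most $4\varrho T/n$. By (4.1),
$$\Phi\big(\pi_Ku',(uu')^\varrho\big)=\varrho\,\big[\Phi(\pi_Ku',u)+\Phi(\pi_Ku,u')\big].$$
For a fixed distribution $\mu$ and an unconditioned block $u$, we have $\mathbb E\Phi(\mu,u)=0$, because a bit is selected before it is seen. Under $\beta$ this expectation is at most $T/n$ in absolute value. Since $u$ and $u'$ are independent, this applies to both terms, and (6.6) follows.

Now choose the blocks one level at a time. Suppose that the levels before $i$ are fixed. To a node $v'$ at level $i$ attach a vector with $3d$ coordinates, indexed by a selector and by $r\in\{0,1,2\}$. Its coordinate is the sum of $G_v^{(i)}$ over the descendants $v$ of $v'$ at level $i+r$. This vector is a function of $u_{v'}$ alone, and its entries are at most $4\varrho T$ in absolute value. Its mean under $\beta$ is the same vector with $G_v^{(i-1)}$ in place of $G_v^{(i)}$.

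Apply Lemma A.1 to these at most $2n$ vectors. An initial segment $S$ of level $i+r$ consists of the descendants of an initial segment of level $i$ and at most three other nodes. So we can fix level $i$ in such a way that
$$\Big|\sum_{v\in S}\big(G_v^{(i)}-G_v^{(i-1)}\big)\Big|\le C\varrho T\sqrt d\,\ln(nd) \tag{6.7}$$
for all selectors and all initial segments $S$ of levels $i$, $i+1$ and $i+2$.

### 6.6. Combining

For a node at level $j\ge3$,
$$G_v=G_v^{(j-3)}+\sum_{i=j-2}^j\big(G_v^{(i)}-G_v^{(i-1)}\big).$$
Each level has at most $2n$ nodes, and levels 1 and 2 have at most four. By (6.6) and (6.7), every maximum in (6.5) is at most $C\varrho T\sqrt d\ln(nd)$. With (2.1), this gives
$$D(n,s)\le CJ\varrho T\sqrt d\,\ln(nd)\le C^ss^{s/2}\ln^3n .\qquad\square$$

## 7. Proof of Theorem 5.2 and the corollaries

In this section $\lambda:=\ln n$ and $\lambda^4\le s\le n/\lambda^4$. Asymptotic estimates are uniform in $s$ and $x$. They may depend on the environment and on parameters that are declared fixed.

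### 7.1. Summary of main steps

A table whose imbalance is much larger than claimed needs no further argument. For all other tables we prove the following.

**Proposition 7.1.** *Fix $p\in(0,1)$ and $K_0>0$, and suppose that $I_s(x)\le K_0\sqrt{ns\ln s}$. There is a set $\mathcal W\subseteq\{1,\dots,n\}$ such that, for either choice of sign, some selector with $s$ states has the following properties. Its state $Z_t$ determines whether $t\in\mathcal W$. It selects $(p+o(1))n$ bits, all at positions in $\mathcal W$. Finally,*
$$\pm\sum_{t\in\mathcal W}(y_t-p)\,\xi_t\ \ge\ (1-o(1))\,\sigma\sqrt{2p(1-p)\,ns\ln(s/\lambda^3)} .$$

Almost all states of the selector form a tree, which reads an address from the input. Each leaf points into a small shared library of selection patterns, and so stores about $\log_2s$ bits. Sharing a library below a tree is a familiar way to save states; see [7].

Three things must be shown for an arbitrary table. The addresses share the work evenly (section 7.2). The contributions at one address do not cancel (section 7.3). A random library contains a pattern well correlated with those contributions (section 7.4). We use the parameters
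$$k:=\lfloor s(1-\lambda^{-1/8})\rfloor,\qquad \ell:=\lambda^{5/4},\qquad H:=\lceil\lambda^{3/2}\rceil,\qquad W:=\lfloor s/\lambda^3\rfloor .$$

### 7.2. Sharing the work evenly

Let $P(a)$ be the stationary probability of a word $a$. Following Tunstall [18], grow a binary tree by repeatedly splitting a most probable leaf, until there are $k$ leaves. Call the leaves *addresses*. At every stage the smallest leaf probability is at least $q_0$ times the largest, so
$$q_0/k\le P(a)\le1/(q_0k).$$
For large $n$, every address therefore has length between $k^*$ and $O(\lambda)$. Put $\ell_a:=\lceil\ell/(kP(a))\rceil$. Then $q_0\ell\le\ell_a=O(\ell)$.

Cut $x$ into rows, each with three parts: a gap of $\lceil\lambda\rceil$ bits, an address $a$, and a *work string* of $\ell_a$ bits. Let $\mathcal W$ be the set of positions in work strings. Let $N_a$ be the number of complete rows with address $a$, and let $V_a$ be the sum of $\xi_t^2$ over their work strings. Since $|\xi_t|\ge q_0$,
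$$N_a=O(V_a/\ell). \tag{7.1}$$

Fix a set $S$ of addresses. A machine with $k+O(\ell)\le s$ states can follow the rows, track the environment state, and remember during a work string whether the address lies in $S$. This count holds because tree nodes of depth at least $k^*$ already determine the environment state.

We apply Lemma 6.1 twice to this machine, with $F=O(\ell)$. In both cases the error is
$$O\big(\ell\sqrt{ns\ln s}\big)=O(n\lambda^{-1/4})=o(n).$$
From any initial environment state, the law of the bits after the gap is within $o(1)$ of the stationary law in total variation.

First give reward 1 to every bit. The expected length of a row is $\sum_aP(a)\ell_a+o(\ell)=(1+o(1))\ell$. So the number of complete rows is $R=(1+o(1))n/\ell$, and $\sum_aN_a\ell_a=(1-o(1))n$.

Next give reward $\xi_t^2$ to the work bits of rows whose address lies in $S$. The expected reward of a row is
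$$\sum_{a\in S}P(a)\big(\sigma^2\ell_a+O(1)\big)+o(\ell)=\sigma^2\ell\,|S|/k+o(\ell).$$
Hence $\sum_{a\in S}V_a=\sigma^2n|S|/k+o(n)$, uniformly in $S$. Taking $S=\{a:V_a>\sigma^2n/k\}$ and then its complement gives
$$\sum_a\big|V_a-\sigma^2n/k\big|=o(n). \tag{7.2}$$

### 7.3. Preventing cancellation

Number the positions of a work string backwards, $j=\ell_a,\dots,1$, and call them *columns*. For a word $u$ of length $\ell_a-j$, consider the complete rows with address $a$ whose work string begins with $u$. Let $A_{a,j}(u)$ be the sum of their values $\xi_t$ in column $j$. These rows all have the same environment state at that column.

Put $\gamma:=q_0^2/4$. Call $u$ *lopsided* if at least a fraction $1-\gamma$ of these rows have the same bit in column $j$. In that case
$$A_{a,j}(u)^2\ge\sum\xi_t^2, \tag{7.3}$$
where the sum runs over the same positions. This is clear if all the bits agree. Otherwise the number $r$ of rows is at least $1/\gamma$, and
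$$|A_{a,j}(u)|\ge r\big((1-\gamma)q_0-\gamma\big)\ge rq_0/2.$$
So $A_{a,j}(u)^2\ge\gamma r^2\ge r$, which proves (7.3).

Now follow a single row. At each prefix that is not lopsided, the number of rows that still agree with it is multiplied by at most $1-\gamma$. This can happen at most $\lambda/\gamma$ times.

Let $v_{a,j}$ be the sum of $\xi_t^2$ in column $j$ over the rows with address $a$ whose prefix is lopsided. By (7.1) and (7.3),
$$v_{a,j}\le\min\{N_a,\|A_{a,j}\|_2^2\},\qquad V_a\ge\sum_jv_{a,j}\ge V_a-N_a\lambda/\gamma=(1-o(1))V_a . \tag{7.4}$$

A machine cannot remember the prefix $u$, so we replace it by a hash value $h\in\{1,\dots,H\}$. This value is 1 at the start of a work string. On reading bit $b$ in column $j$ it becomes $\varphi_j(h,b)$. Let $\hat A_{a,j}(h)$ be the sum of $A_{a,j}(u)$ over the prefixes $u$ with hash value $h$, and put
$$\hat v_{a,j}:=\min\{v_{a,j},\|\hat A_{a,j}\|_2^2\},\qquad\hat V_a:=\sum_j\hat v_{a,j}.$$

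For independent uniformly random maps $\varphi_j$, Lemma A.2 gives
$$\mathbb E\sum_{a,j}(v_{a,j}-\hat v_{a,j})=O\big(n\sqrt{\ell/H}\big)=o(n).$$
Fix maps for which this sum is $o(n)$. By (7.2), (7.4) and Markov's inequality, all but $o(k)$ addresses satisfy
$$V_a=(1+o(1))\,\sigma^2n/k,\qquad\hat V_a=(1+o(1))\,\sigma^2n/k. \tag{7.5}$$
Call these addresses *regular*. For them, $\max_j\hat v_{a,j}\le N_a=O(\hat V_a/\ell)$.

### 7.4. The library

The library has states $(w,j,h)$ with $w\le W$, $j\le\max_a\ell_a$ and $h\le H$. On reading $b$, the state $(w,j,h)$ moves to $(w,j-1,\varphi_j(h,b))$, or to the start of the gap if $j=1$. The transition that completes address $a$ goes to $(w_a,\ell_a,1)$, with $w_a$ chosen below. Including the gap and the tree, the number of states is
$$\lceil\lambda\rceil+(k-1)+O(W\ell H)=k+O(s\lambda^{-1/4})\le s .$$

Only library states select. Let $(w,j,h)$ select when $Y(w,j,h)=1$, where these variables are independent and equal 1 with probability $p$. With the prescribed sign, put
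$$G_a(w):=\pm\sum_{j\le\ell_a}\sum_h\big(Y(w,j,h)-p\big)\hat A_{a,j}(h),$$
and let $w_a$ maximize $G_a(w)$. The sum in Proposition 7.1 then equals $\sum_a\max_wG_a(w)$, up to an error $O(\ell)$ from the incomplete row.

For every address, $\mathbb E\max_wG_a(w)\ge0$. Now fix a regular address $a$, and multiply the terms of column $j$ in all the $G_a(w)$ by a factor $\theta_j\in[0,1]$. The expected maximum is convex in each $\theta_j$. By Jensen's inequality it is smallest at $\theta_j=0$, so it is nondecreasing on $[0,1]$. For a lower bound we may therefore shrink $\hat A_{a,j}$ until its squared norm is $\hat v_{a,j}$.

After this shrinking, the $W$ variables $G_a(w)$ are independent and have variance $\sigma_a^2:=p(1-p)\hat V_a$. Each is a sum of independent centered terms of size $O(\sigma_a/\sqrt\ell)$. Fix $\delta\in(0,1)$. Since $W\to\infty$ and $\ln W=o(\ell)$, inequality (A.2) gives
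$$\mathbb P\Big(G_a(w)>(1-\delta)\sigma_a\sqrt{2\ln W}\Big)\ge W^{-(1+\delta)(1-\delta)^2}\ge W^{-1+\delta}.$$
So the maximum exceeds this level with probability at least $1-\exp(-W^\delta)$. Its negative part has mean at most $\mathbb E|G_a(1)|\le\sigma_a$. Since $\delta$ is arbitrary, summing over addresses and using (7.5) gives
$$\mathbb E\sum_a\max_wG_a(w)\ge(1-o(1))\,\sigma\sqrt{2p(1-p)\,nk\ln W}. \tag{7.6}$$

It remains to count the selected bits. If address $a$ uses pattern $w$, the number selected in its complete rows is a sum over the $\ell_a$ columns of independent variables in $[0,N_a]$, each with mean $pN_a$. By Hoeffding's inequality, it differs from $pN_a\ell_a$ by more than $\lambda^{-1/16}N_a\ell_a$ with probability at most $2\exp(-2q_0\lambda^{9/8})$.

There are at most $n^2$ pairs $(a,w)$, so with probability $1-o(1/n)$ no pair has such a difference. Also, $|\sum_a\max_wG_a(w)|\le n$ always. Hence some library attains the bound (7.6) and selects $(p+o(1))n$ bits. This proves Proposition 7.1. □

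### 7.5. Combining

*Proof of Theorem 5.2(i).* If $I_s(x)>\sqrt{ns\ln s}$ there is nothing to prove, because $\sigma\le\frac12$. Otherwise apply Proposition 7.1 with $p=\frac12$. The quantity $(2y_t-1)\,\mathbb I\{t\in\mathcal W\}$ is a function of $Z_t$ with values in $[-1,1]$. Therefore
$$I_s(x)\ge\sum_{t\in\mathcal W}(2y_t-1)\xi_t\ge(1-o(1))\,\sigma\sqrt{2ns\ln(s/\lambda^3)}.$$
Now use (3.1). □

*Proof of Theorem 5.2(ii).* For a sample of the environment, the $\xi_t$ are martingale differences. Fix $\delta>0$. By the ergodic theorem, the sum of their conditional variances is at most $(1+\delta)\sigma^2n$ with probability $1-o(1)$. Write
$$\sum_{t\le m}y_t\xi_t=\sum_{t\le m}\big(y_t-\tfrac12\big)\xi_t+\tfrac12\sum_{t\le m}\xi_t .$$
The last sum does not depend on the selector. By Doob's inequality, its maximum absolute value is $o(\sqrt{ns\ln s})$ with probability $1-o(1)$.

Apply (A.1) to the first sum, with $v=(1+\delta)\sigma^2n/4$ and $u=(1+\delta)\sigma\sqrt{ns\ln s/2}$. Since $u=o(n)$, the bound for one selector is $2\exp(-(1+\delta-o(1))s\ln s)$. By (2.1), the sum over all selectors is $o(1)$. □

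*Proof of Corollary 5.1.* Let $s_0$ be the least integer with $s_0^{s_0}\ge n$. Then $s_0\sim\ln n/\ln\ln n$, $s_0^{s_0}=n^{1+o(1)}$ and $(C\ln s_0)^{s_0}=n^{o(1)}$. So Theorem 5.1 covers $s\le s_0$, and Theorem 5.2 covers $\lambda^4\le s\le n/\lambda^4$. For $s_0\le s\le\lambda^4$, monotonicity gives $D(n,s)=n^{1/2+o(1)}$. For $s\ge n/\lambda^4$, monotonicity and $D(n,s)\le n$ give $D(n,s)=n^{1-o(1)}$. □

*Proof of Corollary 5.2.* Suppose that $x$ has the property that defines $\epsilon=\epsilon(n,s,\omega)$. In any machine, either the states with a positive sum or the remaining states select at least $n/2\ge\omega n$ bits. Their total is at most $\epsilon n$ in absolute value, and so is the total over all states. Hence $I_s(x)\le3\epsilon n$.

For the lower bound we may assume $\epsilon\le\sqrt{s\ln s/(\omega n)}$, so that Proposition 7.1 applies. Fix $p\in(\omega,1)$ and choose the sign to be that of $\sum_{t\in\mathcal W}\xi_t$. The resulting selector takes $(p+o(1))n\ge\omega n$ bits and satisfies
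$$\Big|\sum_ty_t\xi_t\Big|\ge(1-o(1))\sqrt{p(1-p)\,ns\ln s/2}.$$
Divide by the number of selected bits and let $p\downarrow\omega$.

For the upper bound take fair random bits. Fix a selector and an integer $\nu\in[\omega n,n]$, and put $a_t:=y_t-\nu/n$. If exactly $\nu$ bits are selected, then $\sum_ta_t^2=\nu(1-\nu/n)$. For each real $\theta$, the process $\exp(\theta\sum a_t\xi_t-\theta^2\sum a_t^2/8)$ is a supermartingale. So the probability that exactly $\nu$ bits are selected and
$$\Big|\sum_ta_t\xi_t\Big|>\sqrt{u\,\nu(1-\nu/n)/2}$$
is at most $2e^{-u}$. Take $u=\ln(8nd)\le(1+o(1))s\ln s$.

With probability at least $\frac12$, none of these events occurs and $|\sum_t\xi_t|\le\sqrt n$. Every selector that takes $\nu\ge\omega n$ bits then has frequency error at most
$$\sqrt{\frac u2\Big(\frac1\nu-\frac1n\Big)}+\frac1{\sqrt n}\le(1+o(1))\sqrt{\frac{(1-\omega)s\ln s}{2\omega n}} .\qquad\square$$

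## Appendix

We use three published inequalities.

*Freedman's inequality* [9]. Let $S_m$ be a martingale with $S_0=0$ and increments bounded by 1 in absolute value. Let $\langle S\rangle_m$ be the sum of the conditional variances of its increments. For $u,v>0$,
$$\mathbb P\big(\exists m:\ |S_m|\ge u,\ \langle S\rangle_m\le v\big)\le2\exp\Big(-\frac{u^2}{2(v+u)}\Big). \tag{A.1}$$

*Kolmogorov's converse inequality* ([13], Lemma 8.1). For each $\delta>0$ there is $C_\delta$ with the following property. Let $S$ be a finite sum of independent centered variables bounded by $\alpha$ in absolute value, and let its variance be $b^2$. Then
$$\mathbb P(S>ub)\ge e^{-(1+\delta)u^2/2}\qquad\text{for }C_\delta\le u\le b/(C_\delta\alpha). \tag{A.2}$$

*Balancing of partial sums* ([5], Theorem 1.1). For $v_1,\dots,v_m\in[-1,1]^d$ there are signs $\varepsilon_i$ with
$$\max_{j\le m}\Big\|\sum_{i\le j}\varepsilon_iv_i\Big\|_\infty\le C\sqrt d\,\ln(2md). \tag{A.3}$$

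The next lemma follows from (A.3) by the standard halving argument; compare [14].

**Lemma A.1.** *Let $Y_1,\dots,Y_m$ be finitely supported random vectors in $[-1,1]^d$. There are points $v_i$ in the support of $Y_i$ such that*
$$\max_{j\le m}\Big\|\sum_{i\le j}(v_i-\mathbb EY_i)\Big\|_\infty\le C\sqrt d\,\ln(2md).$$

*Proof.* After changing each mean by at most $1/m$ in each coordinate, we may assume that every $Y_i$ is uniform on a list of $2^h$ points of its support, with repetitions allowed.

Pair the entries within each list. Apply (A.3) to the half-differences of all the pairs, ordered by $i$, and keep from each pair the entry indicated by its sign. This halves every list. It changes each partial sum of the means by at most $C2^{1-h}\sqrt d\ln(2^hmd)$.

Repeat until every list has one entry. The errors sum to at most $C\sqrt d\ln(2md)$. □

The next lemma is a version, without signs, of the recursive sketching argument of [2].

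**Lemma A.2.** *Let $A:\{0,1\}^r\to\mathbb R$. Let $\varphi_1,\dots,\varphi_r$ be independent uniformly random maps from $\{1,\dots,H\}\times\{0,1\}$ to $\{1,\dots,H\}$. Hash a word by starting at 1 and applying $\varphi_i$ with its $i$-th bit. Let $\hat A(h)$ be the sum of $A$ over the words with hash value $h$. For $0\le v\le\|A\|_2^2$,*
$$\mathbb E\min\{v,\|\hat A\|_2^2\}\ge v\big(1-\sqrt{2r/H}\big).$$

*Proof.* Let $A_i(h,u)$ be the sum of $A(u'u)$ over the words $u'$ of length $i$ with hash value $h$. Put $Q_i:=\|A_i\|_2^2$, so that $Q_0=\|A\|_2^2$ and $Q_r=\|\hat A\|_2^2$.

Condition on $\varphi_1,\dots,\varphi_i$. For $\alpha=(h,b)$, let $f_\alpha$ be the vector $u\mapsto A_i(h,bu)$. Define
$$Q':=Q_{i+1}-\frac1H\Big\|\sum_\alpha f_\alpha\Big\|_2^2=\sum_{\alpha,\alpha'}\Big(\mathbb I\{\varphi_{i+1}(\alpha)=\varphi_{i+1}(\alpha')\}-\frac1H\Big)\langle f_\alpha,f_{\alpha'}\rangle .$$
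By the Cauchy–Schwarz inequality, $0\le Q'\le Q_{i+1}$. The centered indicators of distinct unordered pairs are uncorrelated. So $Q'$ has conditional mean $(1-1/H)Q_i$ and conditional variance at most $(2/H)(1-1/H)Q_i^2$.

The ratio $Q'/Q_i$ thus has conditional mean $1-1/H$ and conditional second moment at most 1. If $Q_i=0$, define the ratio to be $1-1/H$. Let $\Pi$ be the product of the $r$ ratios. Then $Q_r\ge\Pi Q_0$, $\mathbb E\Pi\ge1-r/H$ and $\mathbb E\Pi^2\le1$. Hence $\mathbb E(1-\Pi)^2\le2r/H$. Finally, $\min\{v,Q_r\}\ge v(1-|1-\Pi|)$, and taking expectations proves the lemma. □

**Proof of Lemma 4.1.** Any given word of length at most $s$ is spelled by $s$ lazy letters with probability at least $4^{-s}$. Such words lead from any state into a closed class, and from any state of a closed class $K$ to a fixed state of $K$. So the probability that a block fails to take the start state into a closed class is at most $(1-4^{-s})^{\lfloor T/s\rfloor}$. By Doeblin's coupling, the same quantity bounds the total variation distance in the lemma.

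To obtain (4.1) we use stationary weights of preimages and a dimension argument, two tools from the theory of synchronizing automata; see [11]. Fix $K$ and write $\pi=\pi_K$. By the Markov chain tree theorem, $\pi(z)$ is proportional to the number of spanning trees of the transition multigraph directed toward $z$. So all values of $\pi$ are multiples of $1/N$, for some integer $N\le s2^s$.

Call $B\subseteq K$ *stable* if $(\pi w)(B)=\pi(B)$ for every word $w$. The preimage in $K$ of a stable set under any word is stable. The spaces $\operatorname{span}\{\pi w:|w|\le j\}$ increase strictly until they become constant, so they are constant from $j=s-1$ on. Apply the linear functional $\mu\mapsto\mu(B)-\pi(B)\mu(K)$ to them. It follows that for every unstable $B$ some word $w$ of length less than $s$ satisfies
$$|(\pi w)(B)-\pi(B)|\ge1/N.$$

Reveal the lazy letters of a block from right to left. Let $B_t$ be the preimage in $K$ of $B$ under the last $t$ of them. By stationarity, $\pi(B_t)$ is a martingale in $[0,1]$, so its variance is at most $\frac14$. Whenever $B_t$ is unstable, the next $s$ steps have conditional variance at least $4^{-s}N^{-2}$. Since stable sets stay stable,
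$$j\,4^{-s}N^{-2}\ \mathbb P(B_{js}\text{ is unstable})\le\tfrac14 .$$
Thus any set becomes stable within $s^316^s$ steps with probability at least $\frac34$. By the Markov property, $B_T$ is unstable with probability at most $4^{-\lfloor T/(s^316^s)\rfloor}$.

If the preimage of every singleton under $u$ is stable, then (4.1) holds. A union bound over machines and states shows that a block fails to be good with probability at most
$$d\,(1-4^{-s})^{\lfloor T/s\rfloor}+s\,d\,4^{-\lfloor T/(s^316^s)\rfloor}.$$
By (2.1), this is at most $1/n$ for some $T\le C^s\ln n$. □
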